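# A finite-sample valid, asymptotically maximin rank test for three-arm trials with shifts on an unknown scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 'gold standard' design, an experimental treatment is non-inferior if it retains more than a fraction $\Delta$ of the effect of the reference over placebo. The retained fraction depends on the scale on which effects are measured. We assume only that the treatments shift a common error distribution on some scale, with both the scale and the distribution unknown. We construct a rank test that keeps its level at every sample size throughout this model, which includes count and ordinal endpoints. For continuous endpoints with smooth, positive, log-concave error densities satisfying a growth condition, we determine the asymptotic maximin power against local alternatives and show that the test attains it. In that setting the test is asymptotically uniformly most powerful if $\Delta$ is irrational, and no such test exists if $\Delta$ is rational. For normal errors, $\Delta=0.8$, allocation 5:4:1 and a reference effect of one standard deviation, it asymptotically needs at most 1.3% more patients than the best test that knows the scale and the distribution. We give no efficient algorithm for the optimal test, but we provide a conservative permutation test that is easy to compute.

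## 1 Introduction

A trial in the gold standard design compares an experimental treatment (E) with an active reference (R) and a placebo (P). Let $\mu_E,\mu_R,\mu_P$ be location parameters, small values being favourable. For a margin $\Delta\in(0,1)$, the retention of effect hypothesis is

$$H_0:\ \mu_P-\mu_E\le\Delta(\mu_P-\mu_R)\quad\text{vs.}\quad H_1:\ \mu_P-\mu_E>\Delta(\mu_P-\mu_R).\tag{1}$$

If $\mu_R<\mu_P$, then $H_0$ says that the retained fraction $\rho=(\mu_P-\mu_E)/(\mu_P-\mu_R)$ is at most $\Delta$.

Tests were derived by Pigeot *et al.* [1] and Hasler *et al.* [2] for normal data, by Mielke *et al.* [3] for exponential data, and by Kombrink *et al.* [4] under proportional hazards. Mütze *et al.* [5] dispensed with distributional assumptions by means of a studentized permutation test, building on Janssen [6]; see also [7, 8]. Their test is exact when the three groups have the same distribution, which an effective reference rules out. It also refers to means on one chosen scale. The rank test of Munzel [9] is free of the scale, but it concerns a ratio of relative effects, which in general differs from $\rho$ even for normal data.

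These tests of (1) thus fix the scale, the error distribution, or both. Leaving both free leads to the linear transformation model. Its efficiency theory for a known error distribution is developed by Bickel and Ritov [10]. For an unknown error distribution, the methods of Han [11], Horowitz [12] and Chiappori *et al.* [13] use a continuous covariate, whereas a trial offers only three labels. That a few curves can determine a ratio of shifts goes back to Levine [14], and related identification arguments appear in [15, 16].

The aim of this article is to find out how much power a test of (1) can have if it must keep its level for every scale and every error distribution. For continuous endpoints with regular log-concave errors, we obtain the sharp asymptotic bound and attain it with a single test whose level is guaranteed in finite samples.

Several tools are borrowed. The fraction $\rho$ is a rotation number in the sense of Poincaré, and the different behaviour of perturbed rotations at rational and irrational angles is known in dynamics [17, 18]. We eliminate nuisance parameters in the spirit of Berger and Boos [19] and Martin and Liu [20], and use a small pilot sample as in Bickel [21]. Romano and Wolf [22] combined finite-sample validity with asymptotic efficiency for a bounded mean.

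Section 2 gives an example. Section 3 introduces the model and the tests, and Section 4 contains the main theorems. A discussion follows in Section 5. All proofs are in the appendix.

## 2 A clinical trial example

Mütze *et al.* [5] discuss a multiple sclerosis trial of Kappos *et al.* [23]. The mean lesion counts were 5.5 under placebo, 0.6 under the lower dose of ocrelizumab and 0.2 under the higher dose. For illustration, take the lower dose as E and the higher dose as R. Differences of means and differences of log means give the retained fractions

$$\frac{5.5-0.6}{5.5-0.2}\approx0.92\qquad\text{and}\qquad\frac{\log(5.5/0.6)}{\log(5.5/0.2)}\approx0.67 .$$

They lie on opposite sides of the margin $\Delta=0.8$. This disagreement is not a sampling effect, so better calibration of a test cannot remove it. The model below measures retention on a scale on which the treatments act as shifts, without requiring the analyst to name that scale.

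## 3 Statistical model and the proposed rank tests

### 3.1 The model

The outcomes are

$$X_{k,i}=h(\mu_k+Z_{k,i}),\qquad i=1,\dots,n_k,\quad k=E,R,P.\tag{2}$$

Here $h:\mathbb R\to\mathbb R$ is an unknown nondecreasing function, and the errors $Z_{k,i}$ are independent with an unknown common distribution function $G$. For uncensored data, (2) contains all location and accelerated failure time models and the proportional hazards and proportional odds models. Step functions $h$ give ordinal and count endpoints.

Let $n=n_E+n_R+n_P$, and assume $n_k/n\to w_k\in(0,1)$. Whenever $\mu_R<\mu_P$, we absorb an affine map into $h$ and $G$ so that

$$(\mu_E,\mu_R,\mu_P)=(-\rho,-1,0).\tag{3}$$

We fix $\alpha,\Delta\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$, $\delta_R=1-\Delta$ and $\delta_P=-\Delta$. A superiority margin $\Delta>1$ reduces to the margin $1-1/\Delta$: change the sign of the data and let the groups $(R,P,E)$ play the roles of $(E,R,P)$.

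### 3.2 A simple permutation test

Suppose for a moment that $h$ and $G$ are continuous and strictly increasing. The $G(s)$-quantile of group E has level $G(s+1-\rho)$ in group R and level $G(s-\rho)$ in group P. Take the quantile of E at the new level and repeat. Such a walk stays bounded only if its long-run share of R steps is $\rho$.

For the empirical version, let $\hat F_k$ be the empirical distribution function of group $k$. Let $d_\alpha$ be the $(1-\alpha)$-quantile of $\max_{l=R,P}\sup_x\{\hat F_E(x)-\hat F_l(x)\}$ when the numbers $1,\dots,n$ are randomly permuted among the groups. Start at $i_0=\lceil n_E/2\rceil$ and set

$$i_{j+1}=\big\lfloor n_E\{\hat F_{l_j}(X_{E,(i_j)})+d_\alpha\}\big\rfloor+1,\qquad l_j=\begin{cases}R,&i_j\le i_0,\\ P,&i_j>i_0.\end{cases}$$

If some $i_j$ exceeds $n_E$, put $\hat\rho=-\infty$. Otherwise the walk enters a cycle, and $\hat\rho$ is the share of R steps in that cycle. The test rejects if $\hat\rho\ge\Delta$.

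**Proposition 1.** *Assume (2) and (3).*

*(a) We have $\mathbb P(\hat\rho<\rho)\ge1-\alpha$. This remains true for exchangeable errors.*

*(b) Suppose that $G$ has a density which is at least $\kappa>0$ within distance 2 of its median. Let $\hat G_k$ be the empirical distribution function of the errors in group $k$, let $\iota$ be the largest jump of $\hat F_R$ and $\hat F_P$, and put*
$$e=\kappa^{-1}\big(d_\alpha+\iota+1/n_E+2\max_k\|\hat G_k-G\|_\infty\big).$$
*Almost surely, $e\le\min(\rho,1-\rho)$ implies $\hat\rho\ge\rho-e$.*

### 3.3 The optimal test

Let $\mathbb H$ be the Hilbert space of triples $\ell=(\ell_E,\ell_R,\ell_P)$ of mean-zero functions in $L^2(0,1)$, with inner product $\langle\ell,\ell'\rangle=\sum_kw_k\int\ell_k\ell_k'$.

Call a function *invariant* if it is continuous and has the periods 1 and $\Delta$. For irrational $\Delta$, only constants are invariant. Let $\mathcal W$ be the set of bounded measurable functions $W$ that vanish near $-\infty$ and coincide near $+\infty$ with an invariant function $m$ satisfying

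$$m\ge0,\qquad\int_0^1\sqrt m\ge1 .$$

The set $\mathcal W$ is convex. Each $W\in\mathcal W$ defines three compactly supported functions

$$\begin{aligned}\psi_E(s)&=W(s)-W(s-1),\\ \psi_R(s)&=W(s-1)-W(s-1+\Delta),\\ \psi_P(s)&=W(s-1+\Delta)-W(s).\end{aligned}$$

For a positive continuous density $g$ with distribution function $G$, define $J^{g,W}\in\mathbb H$ and the number $V$ by

$$J_k^{g,W}(u)=\frac1{w_k}\int\big[\mathbf 1\{u\le G(s)\}-G(s)\big]\frac{\psi_k(s)}{g(s)}\,ds,\qquad V=\inf_{W\in\mathcal W}\|J^{g,W}\|^2.\tag{4}$$

Fix a sequence $W_1,W_2,\dots$ in $\mathcal W$ over which the infimum is unchanged for every $g$. To obtain one, take for each integer $K$ a countable $L^1[-K,K+1]$-dense subset of those $W$ that vanish below $-K$ and equal their $m$ above $K$.

For $\nu\in\mathbb N$, let $\mathcal G_\nu$ be the set of log-concave densities with $\exp(-\nu e^{\nu|s|})\le g(s)\le\nu e^{-|s|/\nu}$. It is compact under locally uniform convergence. The test $\varphi_{n,\nu}$ has three steps.

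**1. Choice of scores.** Use the first $\lfloor\sqrt{n_k}\rfloor$ observations of each group as a pilot sample, with empirical distribution functions $\check F_k$. Among all $j\le\nu$ and all $\tilde g\in\mathcal G_\nu$ such that

$$\int_0^1\big|\check F_l(\check F_E^{-1}(u))-\tilde G(\tilde G^{-1}(u)+\delta_l)\big|\,du\le n^{-1/5},\qquad l=R,P,\tag{5}$$

choose $\hat J=J^{\tilde g,W_j}$ of smallest norm. If there is no such $\tilde g$, or if some $n_k=1$, do not reject. The remaining steps use only the other observations.

**2. Calibration.** For an array $u=(u_{k,i})$ of numbers in $(0,1)$, put

$$S_n(J;u)=\frac1{\sqrt n}\sum_{k,i}J_k(u_{k,i}),\qquad B_k^u(x)=\frac1{w_k\sqrt n}\sum_i\big[\mathbf 1\{u_{k,i}\le x\}-x\big].$$

Let $U$ be an array of independent uniform variables, and let $\beta_\nu=\alpha/(\nu+1)$. Fix a compact subset of $C[0,1]^3$ that contains the Gaussian limit of $B^U$ with probability greater than $1-\beta_\nu$. The $(1-\beta_\nu)$-quantile of the uniform distance from $B^U$ to this set tends to zero, by Donsker's theorem. Let $\mathcal B_{n,\nu}$ consist of the arrays $u$ for which the distance of $B^u$ does not exceed this quantile. Let $\hat c$ be the $(1-\alpha+\beta_\nu)$-quantile of $S_n(\hat J;U)$, with $\hat J$ held fixed.

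**3. Decision.** Call $u$ *compatible* if there are a nondecreasing $Q:(0,1)\to\mathbb R$ and a vector $\mu'$ satisfying $H_0$ such that, for all pairs of observations,

$$X_{k,i}<X_{k',i'}\ \Longrightarrow\ Q(u_{k,i})+\mu_k'<Q(u_{k',i'})+\mu'_{k'}.\tag{6}$$

Reject if every compatible $u\in\mathcal B_{n,\nu}$ has $S_n(\hat J;u)>\hat c$.

The proposed test is $\varphi_n=\varphi_{n,\nu_n}$, where $\nu_n\to\infty$ is a sufficiently slow deterministic sequence, chosen in Appendix D. The test is non-randomized, uses only the ordering of the observations, and does not depend on $h$ or $G$.

## 4 Power study

### 4.1 Optimal power

A *regular point* is a parameter value with $\rho=\Delta$, a continuous strictly increasing $h$, and an error density $g=e^{-\gamma}$ such that $\gamma\in C^2(\mathbb R)$ and

$$0\le\gamma''\le M(1+|\gamma'|)\quad\text{for some }M.\tag{7}$$

Normal, logistic and extreme value errors satisfy (7). Let $F_k$ be the outcome distribution functions at such a point. A sequence of triples $(F_k^n)$ has *score* $\ell\in\mathbb H$ if

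$$\int\Big[\sqrt n\big(\sqrt{dF_k^n}-\sqrt{dF_k}\big)-\tfrac12\ell_k(F_k)\sqrt{dF_k}\Big]^2\to0,\qquad k=E,R,P.\tag{8}$$

A *local sequence* is a sequence of parameter values $(h_n,G_n,\mu^n)$ in (2) whose outcome distributions have a score. No smoothness of $h_n$ or $G_n$ is required. It is a *local alternative at distance* $\eta\in(0,\infty)$ if $\sqrt n(\rho_n-\Delta)\to\eta$. Tests have *asymptotic level* $\alpha$ if the upper limit of their rejection probability is at most $\alpha$ along every local sequence satisfying $H_0$.

**Theorem 1.**

*(a) For all sample sizes, every nondecreasing $h$, every $G$ and every $\mu$ satisfying $H_0$, the test $\varphi_n$ rejects with probability at most $\alpha$.*

*At every regular point, $0<V<\infty$ and the following hold.*

*(b) Along every local alternative at distance $\eta$,*
$$\lim_{n\to\infty}\mathbb E[\varphi_n]\ge\Phi\big(\eta/\sqrt V-z\big).$$

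*(c) For any tests $\varphi_n'$ of asymptotic level $\alpha$ and any $\eta>0$,*
$$\inf\ \limsup_{n\to\infty}\mathbb E[\varphi_n']\le\Phi\big(\eta/\sqrt V-z\big),$$
*where the infimum is over the local alternatives at distance $\eta$.*

Tests of asymptotic level $\alpha$ are *asymptotically uniformly most powerful* if, along every local alternative, their power is at least that of any other such tests, up to $o(1)$.

**Theorem 2.** *Consider any regular point. If $\Delta$ is irrational, then $\varphi_n$ is asymptotically uniformly most powerful, and equality holds in Theorem 1(b). If $\Delta$ is rational, no asymptotically uniformly most powerful test exists.*

The reason lies in the walk of Section 3.2. At an irrational margin it fills an interval, and a small change of the distributions gives it a single drift. At a rational margin it closes, and different cycles can have different drifts. In the paths constructed in Appendix C, the change in $\rho$ is then the harmonic mean of the drifts, which is not linear in the score. The condition $\int\sqrt m\ge1$ is dual to this harmonic mean.

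### 4.2 Comparison with tests that know the scale

Let $(c_E,c_R,c_P)=(1,-\Delta,\Delta-1)$ and $I=\int\gamma'^2g$. If only the three shifts are unknown, the best asymptotic power is $\Phi(\eta/\sqrt{V_0}-z)$, where

$$V_0=I^{-1}\sum_kc_k^2/w_k .$$

For normal errors and linear $h$, this is the power of the studentized permutation test of [5] against shifts. The ratio $V/V_0$ is the asymptotic factor by which the sample size must grow when scale and distribution are unknown.

**Theorem 3.** *Let $g(s)=\theta g_0(\theta s)$ with $g_0$ satisfying (7), so that $\theta>0$ is the reference effect in the units of $g_0$. Then $V\ge V_0$, and $V/V_0\to1$ as $\theta\to0$. If $g_0$ is standard normal and the allocation is $1:\Delta:1-\Delta$, then*

$$\frac V{V_0}\le1+\frac{\Delta(1-\Delta)}{16}\,\theta^2+\sum_{j\ge2}\frac{(\theta/2)^{2j}}{(2j+1)\,(j+1)!}.\tag{9}$$

This allocation minimizes $V_0$ [1]. For $\Delta=0.8$, the bound (9) gives the following values.

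| Reference effect in standard deviations | 0.5 | 1 | 2 |
|---|---|---|---|
| Asymptotic increase in sample size, at most | 0.3% | 1.3% | 8.1% |

## 5 Discussion

Retention of effect can be tested without choosing a scale or an error distribution. At regular points, requiring the level to hold in every finite sample costs no asymptotic maximin power. For moderate effects and normal errors, not knowing the scale and the distribution costs little.

There are three limitations. First, the treatments must act as shifts on some scale. The test of [5] covers arbitrary unequal variances asymptotically, and model (2) does not.

Second, the level is guaranteed for discrete endpoints, but optimality is not claimed for them. Coarse data need not identify $\rho$. For a binary endpoint, three strictly ordered response probabilities with E in the middle fit every $\rho\in(0,1)$.

Third, the optimality is asymptotic and pointwise in $g$. We give neither a rate for $\nu_n$ nor an efficient algorithm for step 3. The permutation test of Section 3.2 is easy to compute, but it will have little power in very small trials. Future work could look for a fast test that attains (4), and could allow for covariates and censoring.

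## Appendix A. Proof of Proposition 1

Put $s_j=Z_{E,(i_j)}$ and $y_j=s_j+\mu_E-\mu_{l_j}$. Since $h$ is nondecreasing,

$$\hat G_{l_j}(y_j)\le\hat F_{l_j}(X_{E,(i_j)})\le\hat G_{l_j}(y_j)+\iota .\tag{10}$$

The average of $y_j-s_j$ over the cycle is $\hat\rho-\rho$.

(a) With probability at least $1-\alpha$ we have $\hat G_E-\hat G_l\le d_\alpha$ for $l=R,P$, because breaking ties among the errors at random can only increase the supremum. On this event (10) gives $i_{j+1}>n_E\hat G_E(y_j)$. So either $\hat\rho=-\infty$, or $s_{j+1}>y_j$ for all $j$. In the second case, summing over the cycle gives $\hat\rho<\rho$.

(b) The point $s_0$ is within $e$ of the median. Suppose $s_j\in[s_0-\rho-e,\ s_0+1-\rho+e]$. The rule for $l_j$ and the bound on $e$ give $y_j\in[s_0-\rho,\ s_0+1-\rho]$. Hence $y_j\pm e$ is within $3/2$ of the median.

By (10), $i_{j+1}/n_E\le G(y_j)+\kappa e\le1$, so the walk continues. Also by (10), $|G(s_{j+1})-G(y_j)|\le\kappa e$, so $|s_{j+1}-y_j|\le e$. By induction this holds for all $j$. Summing over the cycle proves the claim. ∎

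## Appendix B. First-order restrictions of the model

From now on $\mu=(-\Delta,-1,0)$ and $t_n=n^{-1/2}$, so that $\delta_l=\mu_E-\mu_l$. For a triple $a$ of continuous functions on $\mathbb R$, put

$$L_W(a)=\sum_k\int\psi_ka_k,\qquad v_l(s)=a_E(s)-a_l(s+\delta_l),\quad l=R,P.$$

Consider the equation

$$a_E(s)-a_E(s-1)=a_R(s)-a_R(s-\Delta)+a_P(s-\Delta)-a_P(s-1),\qquad s\in\mathbb R.\tag{11}$$

A change of variables shows that (11) holds if and only if $L_W(a)=0$ for all bounded measurable $W$ of compact support. Replacing $s$ by $s+\delta_R$ shows that (11) is also equivalent to

$$v_R(s)+v_P(s+\delta_R)=v_P(s)+v_R(s+\delta_P).\tag{12}$$

Define the *drift* $D$ of a solution as follows.

- If $\Delta$ is irrational, $D$ is the constant $\int_0^\Delta v_R+\int_\Delta^1v_P$.
- If $\Delta=p/q$ in lowest terms, take a walk $s_0=s$, $s_{j+1}=s_j+\delta_{l_j}$ with $p$ steps of type R and $q-p$ of type P. It returns to $s$. Put $D(s)=q^{-1}\sum_{j<q}v_{l_j}(s_j)$. By (12), the order of the steps is irrelevant. Moving the first step to the end shows $D(s+\delta_l)=D(s)$.

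In both cases $D$ is invariant, and

$$L_W(a)=\int_0^1mD,\qquad W\in\mathcal W.\tag{13}$$

Indeed, $W-m\mathbf 1_{[0,\infty)}$ has compact support, so we may take $W=m\mathbf 1_{[0,\infty)}$. Then $L_W(a)=\int_0^\Delta mv_R+\int_\Delta^1mv_P$, which is (13) for irrational $\Delta$. For rational $\Delta$, consider the map of $[0,1)$ that adds $\delta_R$ on $[0,\Delta)$ and $\delta_P$ on $[\Delta,1)$. It is a rotation of period $q$ and preserves $m$ and Lebesgue measure. Averaging over its iterates gives (13).

For $D\ge0$, write $\operatorname{hm}(D)=(\int_0^11/D)^{-1}$, which is zero if the integral diverges.

**Lemma 1.** *Let $a$ be continuous. Along some sequence of $n$, let $\chi_n:\mathbb R\to\mathbb R$ be nondecreasing and $\mu^n\in\mathbb R^3$. Suppose that for all $K,\varepsilon>0$ and all large $n$,*

$$s+\mu_k-t_na_k(s)+t_n\varepsilon\le s'+\mu_{k'}-t_na_{k'}(s')\ \Longrightarrow\ \chi_n(s)+\mu_k^n<\chi_n(s')+\mu_{k'}^n\tag{14}$$

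*for all $k,k'$ and $|s|,|s'|\le K$. Then $\mu_R^n<\mu_P^n$ eventually, $a$ solves (11), and the following hold.*

*(i) If $\Delta$ is irrational, then $\sqrt n(\rho_n-\Delta)\to D$.*

*(ii) If $\mu^n$ satisfies $H_0$ for all $n$, then $L_W(a)\le0$ for all $W\in\mathcal W$.*

*(iii) If $\sqrt n(\rho_n-\Delta)\to\eta>0$, then $L_W(a)\ge\eta$ for all $W\in\mathcal W$.*

*Proof.* Taking $s=s'$ in (14) gives $\mu_R^n<\mu_P^n$. After rescaling $\chi_n$, we may therefore assume $\mu^n=(-\rho_n,-1,0)$. Put $\delta_l^n=\mu_E^n-\mu_l^n$ and

$$T_l^\pm s=s+\delta_l-t_nv_l(s)\pm t_n\varepsilon .$$

By continuity of $a$ and (14) with $\varepsilon/2$, on any compact set and for large $n$,

$$\chi_n(T_l^-s)<\chi_n(s)+\delta_l^n<\chi_n(T_l^+s).\tag{15}$$

Applying this twice gives $\chi_n(T_P^-T_R^-s)<\chi_n(T_R^+T_P^+s)$, hence $T_P^-T_R^-s<T_R^+T_P^+s$. Divide the difference by $t_n$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives "$\ge$" in (12). Exchanging R and P gives equality.

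*Irrational $\Delta$.* Start at $s_0=\Delta$. Apply $T_R^+$ when $s_j<\Delta$ and $T_P^+$ otherwise, for $N\ge n\{1+\chi_n(2)-\chi_n(-1)\}$ steps. The walk stays within $O(t_n)$ of $[0,1]$, and $s_{j+1}=s_j-\Delta+O(t_n)$ modulo 1. So for each integer $b\ne0$,

$$(1-e^{-2\pi\mathrm ib\Delta})\,N^{-1}\sum_{j<N}e^{2\pi\mathrm ibs_j}=O(t_n).$$

By Weyl's criterion, the empirical distribution of the $s_j$ tends to the uniform distribution on $[0,1]$.

Let $r_n$ be the share of R steps. Summing the increments gives

$$s_N-s_0=N(r_n-\Delta)-t_n\sum_{j<N}v_{l_j}(s_j)+Nt_n\varepsilon,$$

so $\sqrt n(r_n-\Delta)\to D-\varepsilon$. Summing (15) gives $N(r_n-\rho_n)<\chi_n(2)-\chi_n(-1)$, so $r_n\le\rho_n+1/n$. Thus $\liminf\sqrt n(\rho_n-\Delta)\ge D-\varepsilon$. In the same way, the maps $T_l^-$ give $\limsup\sqrt n(\rho_n-\Delta)\le D+\varepsilon$. This proves (i). Parts (ii) and (iii) follow from (13), since $m$ is a constant of at least 1.

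*Rational $\Delta=p/q$.* Let $T^\pm$ be a composition of $p$ maps $T_R^\pm$ and $q-p$ maps $T_P^\pm$. Uniformly on compact sets,

$$T^\pm s=s-qt_n\{D(s)\mp\varepsilon+o(1)\},\qquad\chi_n(T^-s)<\chi_n(s)-q(\rho_n-\Delta)<\chi_n(T^+s).$$

If $\rho_n\le\Delta$, then $T^+s>s$, so $D\le\varepsilon$. Hence $D\le0$, and (13) gives (ii).

In case (iii) we obtain $D\ge0$ in the same way. Let $\varepsilon<1/2$, iterate $T^-$ from $1-\varepsilon$, and let $N$ be the number of iterates that remain in $[\varepsilon,1-\varepsilon]$. Then $Nqt_n\to\int_\varepsilon^{1-\varepsilon}(D+\varepsilon)^{-1}$. Moreover, by (15),

$$Nq(\rho_n-\Delta)<\chi_n(1-\varepsilon)-\chi_n(\varepsilon)\le\chi_n(T_R^-\Delta)-\chi_n(T_P^+\Delta)<\delta_R^n-\delta_P^n=1 .$$

Letting $n\to\infty$ and then $\varepsilon\to0$ yields $\operatorname{hm}(D)\ge\eta$. By the Cauchy–Schwarz inequality,

$$1\le\Big(\int_0^1\sqrt m\Big)^2\le\int_0^1mD\cdot\int_0^1\frac1D .$$

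Together with (13), this proves (iii). ∎

At a regular point, define the *displacement* of $\ell\in\mathbb H$ by $a_k(s)=g(s)^{-1}\int_0^{G(s)}\ell_k$. Then

$$\ell_k\circ G=a_k'-\gamma'a_k,\qquad\langle J^{g,W},\ell\rangle=L_W(a).\tag{16}$$

**Lemma 2.** *Lemma 1 applies to every local sequence, with $a$ the displacement of its score.*

*Proof.* By (8) and the Cauchy–Schwarz inequality, uniformly in $s$,

$$F_k^n(h(s+\mu_k))=G(s)+t_n\{g(s)a_k(s)+o(1)\}.$$

Let $\chi_n=G_n^{-1}\circ G$, with $G_n^{-1}$ the quantile function. Then $h_n(\chi_n(s)+\mu_k^n)$ is a $G(s)$-quantile of $F_k^n$. For $|s|\le K$ and large $n$, it therefore lies between the two values $h(s+\mu_k-t_na_k(s)\pm t_n\varepsilon/3)$. Since $h$ is strictly increasing and $h_n$ is nondecreasing, (14) follows. ∎

## Appendix C. Attainable scores

Fix a regular point. Call $(\ell,\eta)$ *attainable* if the model contains a path through that point, indexed by small $t\ge0$, which has $\rho=\Delta+t\eta$ and is differentiable in quadratic mean at $t=0$ with score $\ell$. Taking $t=b/\sqrt n$ with $b>0$ then gives a local sequence with score $b\ell$.

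**Lemma 3.** *Suppose that the displacement of $\ell$ solves (11), with drift $D$.*

*(i) If $\Delta$ is irrational, there are attainable pairs $(\ell^j,D)$ with $\ell^j\to\ell$.*

*(ii) If $\Delta$ is rational and $D\ge0$, there are attainable pairs $(\ell^j,\eta_j)\to(\ell,\operatorname{hm}(D))$ with $\eta_j>0$.*

*Proof.* **1. A weighted norm.** Let $\lambda=1+|\gamma'|$ and $\|f\|_*^2=\int(f'^2+\lambda^2f^2)g$. There are $K_0,C,c>0$ such that, for $|s|\ge K_0$ and $sy\ge0$,

$$g(s+y)\le Ce^{-c|y|}g(s),\qquad(\lambda^2g)(s+y)\le Ce^{-c|y|}(\lambda^2g)(s).\tag{17}$$

The first bound follows from log-concavity. It implies the second in a tail where $\gamma'$ is bounded. In a tail where $|\gamma'|\to\infty$, the outward derivative of $\log(\lambda^2g)$ is at most $2M-|\gamma'|$ by (7), which again gives the second bound. In particular, $\int\lambda^2g<\infty$.

By (16), a triple with finite $\|\cdot\|_*$ norms is the displacement of an element of $\mathbb H$, and convergence in $\|\cdot\|_*$ implies convergence in $\mathbb H$.

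Conversely, every displacement has $\|a_k\|_*<\infty$. To the right of the mode we have $\gamma'(1-G)\le g$, so

$$|\gamma'(s)a_k(s)|\le\frac1{1-G(s)}\int_{G(s)}^1|\ell_k|.$$

The right side is in $L^2(G)$ by Hardy's inequality. The left tail is symmetric. Since $|\gamma'|$ is bounded away from zero outside a compact set, $\lambda a_k\in L^2(G)$. By (16), also $a_k'\in L^2(G)$.

**2. Truncation and smoothing.** For $K>K_0$, multiply $a_R$ and $a_P$ by a smooth function with values in $[0,1]$ and slope at most 2 that vanishes below $K$ and equals 1 above $K+1$. The resulting functions $e_R,e_P$ tend to zero in $\|\cdot\|_*$ as $K\to\infty$. Put

$$e_E(s)=\sum_{j\ge0}\big\{e_R(s-j)-e_R(s-j-\Delta)+e_P(s-j-\Delta)-e_P(s-j-1)\big\}.$$

The sum is locally finite, and the triple $e$ solves (11). All terms are translates to the right, so (17) gives $\|e_E\|_*\le C'(\|e_R\|_*+\|e_P\|_*)\to0$. Treat the left tail likewise, with $-\sum_{j\le-1}$ in place of $\sum_{j\ge0}$. All terms are then translates to the left.

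Subtract both triples from $a$. Now $a_R$ and $a_P$ have compact support, and by (11), $a_E$ is 1-periodic near each of $\pm\infty$. Convolve all three with a narrow smooth kernel of compact support. This preserves (11). As the kernel shrinks, the functions converge uniformly, and their derivatives converge in $L^2[j,j+1]$ uniformly in $j$. By (17), they converge in $\|\cdot\|_*$.

**3. Decomposition.** For the smoothed triple, let $b_2(s)=\sum_{j\ge0}(a_P-a_R)(s-j)$ and $b_1=a_P-b_2$. These functions and all their derivatives are bounded. For some smooth $f$,

$$a_k(s)=b_1(s)+b_2(s+\mu_k)+f(s)\mathbf 1\{k=E\},\tag{18}$$

and (11) says that $f$ has period 1. Replace $f$ by a trigonometric polynomial that is close to it in $C^1$.

Since $v_l(s)=b_1(s)-b_1(s+\delta_l)+f(s)$, the drift $\tilde D$ of the new triple is the sum of the Fourier terms of $f$ whose frequencies $j$ satisfy $j\Delta\in\mathbb Z$. Dividing the other coefficients by $1-e^{-2\pi\mathrm ij\Delta}$ gives a trigonometric polynomial $f_0$ with $f(s)=\tilde D(s)+f_0(s)-f_0(s-\Delta)$. After replacing $(b_1,b_2)$ by $(b_1+f_0,\,b_2-f_0)$, we have (18) with $f=\tilde D$.

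All these approximations converge locally uniformly, so $\tilde D\to D$ uniformly. By adding a small constant to $a_E$, we arrange that $\tilde D=D$ in case (i) and $\tilde D>D$ in case (ii). In case (ii), monotone convergence then gives $0<\operatorname{hm}(\tilde D)\to\operatorname{hm}(D)$.

**4. The path.** In case (i), let $\eta=D$ and let $\zeta$ be the identity. In case (ii), let $\eta=\operatorname{hm}(\tilde D)$ and $\zeta(s)=\eta\int_0^s1/\tilde D$. In both cases $\zeta$ commutes with the translations by 1 and $\Delta$, and $\eta/\zeta'=\tilde D$. For small $t$, put

$$G_t=G\circ(\mathrm{id}+tb_1)\circ\zeta^{-1},\qquad h_t=h\circ(\mathrm{id}+tb_2)^{-1}\circ\zeta^{-1},\qquad\rho_t=\Delta+t\eta .$$

Substitution gives $F_k^t(h(s+\mu_k))=G(\Theta_{k,t}(s))$, where $\Theta_{k,t}=\mathrm{id}+ta_k+O(t^2)$ uniformly on $\mathbb R$, together with the first derivative.

For $r$ in the Sobolev space $H^1(\mathbb R)$,

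$$t^{-1}\Big\{(r\circ\Theta_{k,t})\sqrt{\Theta_{k,t}'}-r\Big\}\to a_kr'+\tfrac12a_k'r\quad\text{in }L^2 .$$

This is clear for smooth $r$ of compact support, and it extends because the operators on the left are uniformly bounded from $H^1$ to $L^2$. Take $r=\sqrt g$. The limit is $\frac12(a_k'-\gamma'a_k)\sqrt g$, so the path has the required score. ∎

## Appendix D. Asymptotic form of the test

Let $\mathcal K_g=\{J^{g,W}:W\in\mathcal W\}$, which is a convex set. Let $J^*$ be the element of smallest norm in its closure. Then $\|J^*\|^2=V$, and the projection theorem gives

$$\langle J,J^*\rangle\ge V,\qquad\|J-J^*\|^2\le\|J\|^2-V,\qquad J\in\mathcal K_g.\tag{19}$$

At a regular point, the constant displacement $a_k=c_k/w_k$ solves (11) with drift $\sum_kc_k^2/w_k$. Its score has squared norm $I\sum_kc_k^2/w_k$. Since $\int_0^1m\ge1$, equations (13) and (16) and the Cauchy–Schwarz inequality give

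$$V\ge V_0>0.\tag{20}$$

Write $S_n(J)=n^{-1/2}\sum_{k,i}J_k(F_k(X_{k,i}))$, summed over all observations.

**Lemma 4.** *The sequence $\nu_n\to\infty$ can be chosen so that, at every regular point, $\varphi_n-\mathbf 1\{S_n(J^*)>z\sqrt V\}\to0$ in probability.*

*Proof.* Since only the ordering of the data matters, we may assume $X_{k,i}=G^{-1}(U_{k,i})+\mu_k$. Fix $\nu$. We first show that the following hold with probability tending to one, uniformly in $g\in\mathcal G_\nu$.

1. $\hat J$ is defined and $\|\hat J\|\le\min_{j\le\nu}\|J^{g,W_j}\|$.
2. $\hat J$ is within $1/\nu$ of $\mathcal K_g$.
3. Every compatible $u\in\mathcal B_{n,\nu}$ has $S_n(\hat J;u)\ge S_n(\hat J;U)-1/\nu$.

For $\tilde g=g$, the left side of (5) is at most $\|\check F_l-F_l\|_\infty+\|\check F_E-F_E\|_\infty$. This is $O_{\mathbb P}(n^{-1/4})$ uniformly in $g$. So $g$ satisfies (5) with probability tending to one, and property 1 then holds.

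For each $\nu'$ we have $\mathbb P(U\in\mathcal B_{n,\nu'})\ge1-\beta_{\nu'}$, and $\beta_{\nu'}\to0$. It therefore suffices to prove a deterministic claim: for fixed $\nu'$ and large $n$, properties 2 and 3 hold whenever $g\in\mathcal G_\nu$ satisfies (5) and $U\in\mathcal B_{n,\nu'}$ has distinct entries.

Suppose the claim fails along a sequence with true densities $g_n$ and selected densities $\tilde g_n$. Pass to a subsequence along which $g_n\to g$ and $\tilde g_n\to\tilde g$, the selected $W_j$ is fixed, and $B^U$ converges uniformly to a continuous $B$.

*Property 2.* Both $g_n$ and $\tilde g_n$ satisfy (5). Hence the $C^1$ diffeomorphism $\zeta=\tilde G^{-1}\circ G$ commutes with the translations by $\delta_R$ and $\delta_P$, and thus by 1 and $\Delta$. Put $W=(W_j\circ\zeta)\,\zeta'^2$. The function $\zeta'$ is invariant, and the substitution $s\mapsto\zeta(s)$ shows that $W$ and $W_j$ have the same value of $\int_0^1\sqrt m$. So $W\in\mathcal W$.

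Let $\tilde\psi_k$ belong to $W_j$ and $\psi_k$ to $W$. The same substitution and $g=(\tilde g\circ\zeta)\zeta'$ give, for all bounded measurable $b$,

$$\int(b\circ\tilde G)\,\tilde\psi_k/\tilde g=\int(b\circ G)\,\psi_k/g .\tag{21}$$

Thus $\hat J\to J^{\tilde g,W_j}=J^{g,W}$. Since also $J^{g_n,W}\to J^{g,W}$, property 2 holds eventually.

*Property 3.* It must therefore be property 3 that fails, for compatible arrays $u=u^n$ with associated $Q_n$ and $\mu^n$. Along a further subsequence, $B^u$ converges uniformly to a continuous $\bar B$.

By (6), $u_{k,i}$ and $U_{k,i}$ have the same rank within group $k$. Expressing this rank through $B_k^u$ and through $B_k^U$ gives, uniformly in $i$,

$$U_{k,i}=u_{k,i}-t_n\{(B_k-\bar B_k)(u_{k,i})+o(1)\}.$$

Put $s_{k,i}=G_n^{-1}(u_{k,i})$ and $a_k=\{(B_k-\bar B_k)\circ G\}/g$. Uniformly for $s_{k,i}$ in a compact set,

$$X_{k,i}=s_{k,i}+\mu_k-t_n\{a_k(s_{k,i})+o(1)\}.\tag{22}$$

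Because $B^u$ has a continuous uniform limit, the gaps between the $u_{k,i}$ of a group are $o(t_n)$. The same is true for the $s_{k,i}$ on compact sets.

Given $s,s'$ satisfying the premise of (14), round $s$ up to some $s_{k,i}$ and $s'$ down to some $s_{k',i'}$. Then (22) gives $X_{k,i}<X_{k',i'}$ for large $n$. By (6) and monotonicity, the conclusion of (14) holds with $\chi_n=Q_n\circ G_n$. Lemma 1(ii) therefore gives $L_W(a)\le0$. By (4) and (21),

$$S_n(\hat J;U)-S_n(\hat J;u)=\sum_k\int\{(B_k^U-B_k^u)\circ\tilde G_n\}\frac{\tilde\psi_k}{\tilde g_n}\ \longrightarrow\ L_W(a)\le0 .$$

This contradicts the failure of property 3 and proves the claim.

*Choice of $\nu_n$.* Let $\nu_n\to\infty$ so slowly that properties 1–3 with $\nu=\nu_n$ still hold with probability tending to one, uniformly over $\mathcal G_{\nu_n}$. By (7), a regular density belongs to $\mathcal G_\nu$ for all large $\nu$. Properties 1 and 2 and (19) then give $\|\hat J-J^*\|\to0$ in probability.

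The pilot sample is independent of the remaining observations and has size $o(n)$. Consequently $S_n(\hat J;U)-S_n(J^*)\to0$ and $\hat c\to z\sqrt V$ in probability. By property 3, the probability that $S_n(J^*)>z\sqrt V$ while $\varphi_n=0$ tends to zero.

Conversely, $U$ is itself compatible and lies in $\mathcal B_{n,\nu_n}$ with probability tending to one. On that event, $\varphi_n=1$ implies $S_n(\hat J;U)>\hat c$. This proves the lemma. ∎

## Appendix E. Proofs of Theorems 1 and 2

We use the following standard consequences of local asymptotic normality, Le Cam's lemmas and the Neyman–Pearson lemma [24, Chapters 6, 7, 15 and 25]. They hold whether or not the sequences lie in the model.

- Every $\ell\in\mathbb H$ is the score of some sequence. Such a sequence is contiguous to the regular point, and along it $S_n(J)$ converges in law to $N(\langle J,\ell\rangle,\|J\|^2)$.
- The rejection probabilities of a test along sequences with scores $\ell$ and $\ell'$ differ by at most $\|\ell-\ell'\|+o(1)$.
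- If the upper limit of the rejection probability is at most $\alpha$ along $\ell'$, it is at most $\Phi(\|\ell-\ell'\|-z)$ along $\ell$. For $\ell'=0\ne\ell$, tests whose power converges to this bound equal $\mathbf 1\{S_n(\ell)>z\|\ell\|\}+o_{\mathbb P}(1)$.

**Theorem 1(a).** Write $Z_{k,i}=G^{-1}(U_{k,i})$ with independent uniform $U_{k,i}$. Under $H_0$, the array $U$ is compatible because $h$ is nondecreasing. Rejection thus implies $U\notin\mathcal B_{n,\nu}$ or $S_n(\hat J;U)>\hat c$. Given the pilot sample, these events have probabilities at most $\beta_\nu$ and $\alpha-\beta_\nu$.

**Theorem 1(b).** The number $V$ is finite by definition and positive by (20). By Lemma 4, the power along a sequence with score $\ell$ tends to

$$\Phi\big(\langle J^*,\ell\rangle/\sqrt V-z\big).\tag{23}$$

For a local alternative at distance $\eta$, Lemmas 1(iii) and 2 give $\langle J,\ell\rangle\ge\eta$ for all $J\in\mathcal K_g$, and hence for $J=J^*$.

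**Theorem 1(c).** Let $\ell^*=J^*/V$, with displacement $a^*$. Then $\|\ell^*\|=V^{-1/2}$, and (19) gives $L_W(a^*)\ge1$ for all $W\in\mathcal W$. Any multiple of a bounded function of compact support can be added to $W$, so $a^*$ solves (11). By (13), its drift $D^*$ satisfies $\int_0^1mD^*\ge1$ for all invariant $m\ge0$ with $\int_0^1\sqrt m\ge1$.

Taking $m=1+b\max(-D^*,0)$ with $b\to\infty$ shows that $D^*\ge0$. Taking $m=\operatorname{hm}(D^*+\varepsilon)^2/(D^*+\varepsilon)^2$ gives

$$1\le\int_0^1mD^*\le\operatorname{hm}(D^*+\varepsilon).$$

Hence $\operatorname{hm}(D^*)\ge1$.

Lemma 3 provides attainable pairs $(\ell^j,\eta_j)\to(\ell^*,\operatorname{hm}(D^*))$. On the $j$th path, $t=\eta/(\eta_j\sqrt n)$ defines a local alternative at distance $\eta$. The upper limit of the power of $\varphi_n'$ along it is at most $\Phi(\eta\|\ell^j\|/\eta_j-z)$. Let $j\to\infty$. ∎

**Theorem 2, irrational margin.** Here $m\ge1$ is constant, and dividing $W$ by $m$ does not increase $\|J^{g,W}\|$. So $J^*$ is a limit of elements with $m=1$. By (13), $\langle J^*,\ell\rangle=D$ whenever the displacement of $\ell$ solves (11). In particular, $D^*=1$.

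A local alternative at distance $\eta$ with score $\ell$ has $D=\eta$, by Lemmas 1(i) and 2. So (23) equals $\Phi(\eta/\sqrt V-z)$.

The score $\ell-\eta\ell^*$ has drift zero. By Lemma 3(i), it is the limit of scores $\ell^j$ of local sequences with $\rho_n=\Delta$. For any tests of asymptotic level $\alpha$, the upper limit of the power along $\ell$ is therefore at most

$$\lim_j\Phi(\|\ell-\ell^j\|-z)=\Phi(\eta/\sqrt V-z).$$

**Theorem 2, rational margin.** Suppose that $\varphi_n'$ is asymptotically uniformly most powerful. Along local alternatives, its power is asymptotically at least (23). By Lemma 3(ii), $\ell^*$ is a limit of scores of local alternatives. Thus $\varphi_n'$ attains the Neyman–Pearson bound along $\ell^*$, and so $\varphi_n'-\varphi_n\to0$ in probability.

For $J\in\mathcal K_g$, the tests $\mathbf 1\{S_n(J)>z\|J\|\}$ have asymptotic level $\alpha$, by Lemmas 1(ii) and 2. Comparing powers gives

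$$\langle J^*,\ell\rangle/\sqrt V\ge\langle J,\ell\rangle/\|J\|\tag{24}$$

for all scores $\ell$ of local alternatives. By Lemma 3(ii), (24) extends to the score $\ell_f$ with displacement $(f,0,0)$, for any smooth invariant $f\ge0$.

For $N\in\mathbb N$, choose such functions $f_1,\dots,f_N$ with sum 1, each equal to 1 on some interval. Choose invariant $m_i\ge0$ supported in $\{f_i=1\}$ with $\int_0^1m_i=1$. Let $J^i$ be given by (4) with $W=m_i\mathbf 1_{[0,\infty)}$. It is a positive multiple of an element of $\mathcal K_g$, and $\langle J^i,\ell_{f_i}\rangle=1$.

The corresponding $\psi_k$ are supported in $[0,1]$ and satisfy $\int|\psi_k|\le1$. Hence $\|J^i\|\le C$, with $C$ independent of $i$ and $N$. Summing (24) over $i$ gives $\langle J^*,\ell_1\rangle\ge N\sqrt V/C$, where $\ell_1$ belongs to $f\equiv1$. This is impossible for large $N$. ∎

## Appendix F. Proof of Theorem 3

The inequality $V\ge V_0$ is (20). Let $Y_E,Y_R,Y_P$ be uniform on $[-\frac12,\frac12]$, $[-\frac12,\Delta-\frac12]$ and $[\Delta-\frac12,\frac12]$, respectively. For a continuous probability density $\omega$ of compact support, the function $W(s)=\int_{-\infty}^{\theta(s+1/2)}\omega$ belongs to $\mathcal W$. It has $\psi_k(s)=c_k\theta\,\mathbb E[\omega(\theta s+\theta Y_k)]$. If $Z$ has density $g_0$, then (4) gives

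$$\theta^2V\le\sum_k\frac{c_k^2}{w_k}\operatorname{Var}\left[\int_0^Z\frac{\mathbb E[\omega(x+\theta Y_k)]}{g_0(x)}\,dx\right].\tag{25}$$

As $\theta\to0$, each variance tends to $\operatorname{Var}[\int_0^Z\omega/g_0]$. Write $g_0=e^{-\gamma_0}$, with Fisher information $I_0=I/\theta^2$. Let $\omega$ run through normalized continuous truncations of the density $\gamma_0''g_0/I_0$. By dominated convergence, the last variance tends to $\operatorname{Var}[\gamma_0'(Z)/I_0]=1/I_0$. Hence $V/V_0\to1$.

Now let $g_0$ be standard normal. The variables $\int_0^Zg_0(x+y)/g_0(x)\,dx$, indexed by $y$, have covariance function

$$\frac{e^{yy'}-1}{yy'}=\sum_{j\ge0}\frac{(yy')^j}{(j+1)!}.$$

Truncation and dominated convergence extend (25) to $\omega=g_0$. With $w_k=|c_k|/2$, we obtain

$$\frac V{V_0}\le\sum_{j\ge0}\frac{\theta^{2j}}{(j+1)!}\sum_k\frac{|c_k|}2\big(\mathbb E[Y_k^j]\big)^2 .$$

The inner sum equals 1 for $j=0$ and $\Delta(1-\Delta)/8$ for $j=1$. For $j\ge2$, Jensen's inequality bounds it by $\mathbb E[Y_E^{2j}]=4^{-j}/(2j+1)$. This proves (9). ∎
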